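# A Short Proof of the Optimal Polyhedral Inner Approximation of the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n\ge 2$ and $0<\epsilon\le\frac12$, the second-order cone $\mathbb L^n$ has a polyhedral inner $\epsilon$-approximation with an extended formulation of size $\mathcal O(n\log\frac1\epsilon)$, and this order is best possible. We give a short, self-contained proof of this theorem, which Bärmann et al. [2016] derived from the construction of Ben-Tal and Nemirovski [2001]. One quadratic identity replaces the rotations and regular polygons, and one linear weight function replaces the stage-by-stage error analysis. The resulting system has at most $(n-1)\log_2\frac1\epsilon+12n$ inequalities, and its coefficients are integers of absolute value at most 5.

**Keywords:** Second-Order Cone Optimization – Approximation – Extended Formulations – Robust Optimization

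**Mathematics Subject Classification:** 90C59 – 90C25 – 52A27

## 1 Introduction

Protecting a linear constraint against an ellipsoid of possible data turns it into a second-order cone constraint. A user who wants to keep working with a linear solver has to replace that cone by a polyhedron. If the polyhedron lies inside the cone, all solutions remain robust feasible. If it is also close to the cone, few robust solutions are lost.

Bärmann et al. [2016] show that such an inner approximation exists with $\mathcal O(n\log\frac1\epsilon)$ variables and constraints, and that this size is optimal (their Theorem 2.11 and Corollaries 2.13 and 2.14). Optimality is to be understood up to a constant factor, as in the lower bound they invoke. In this paper, we prove this result from scratch by a simpler argument.

### Related work

The original construction is the outer approximation of Ben-Tal and Nemirovski [2001]. It splits $\mathbb L^n$ into a *tower* of three-dimensional cones, and approximates each of them by rotating and folding the plane through smaller and smaller angles. The errors of the stages multiply, so each stage is assigned its own accuracy. The same paper proves the matching lower bound. Glineur [2000] sharpens the formulation and the choice of accuracies, and Barvinok and Veomett [2006] give a concise sketch. Since inner and outer approximations differ only by a scaling, this construction also yields the simplest previous proof of the theorem that we know.

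The planar step is explained through reflections by Kaibel and Pashkovich [2011] and through slack matrices by Fiorini et al. [2012]. Kocuk [2021] makes it rational by means of Pythagorean triples, with integer coefficients that grow as $\epsilon$ decreases. All of these keep track of angles.

Separately, Yarotsky [2017] approximates the square function on an interval by iterating the tent map. Beach et al. [2022] turn this into a mixed-integer formulation, and Beach et al. [2024] into a linear relaxation of the epigraph of the square. Our Lemma 2.2 is a homogeneous, inner version of this *sawtooth* construction. Applied directly to each coordinate, the sawtooth accumulates $n$ errors and gives only the bound $\mathcal O(n\log\frac n\epsilon)$.

### Contribution

We take the binary tree from Ben-Tal and Nemirovski and the tent map from Yarotsky. Our contribution is a way of combining them that removes two parts of the usual proof.

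- **Angles.** We work with the quadratic form $uv-b^2$, which one fixed integer substitution multiplies by 4. No rotations, polygons or trigonometric estimates are needed.
- **Stages.** We number the tree as a heap and give node $i$ a weight that is linear in $i$. No parity cases, padding, recursion on the dimension or products of accuracies are needed. The size estimate reduces to $n^n/n!\le e^n$.

The formulation also has explicit size bounds and small integer coefficients. As $\epsilon\to0$, its number of inequalities is within a factor $2+o(1)$ of the minimum.

Sections 2.1 and 2.2 contain the entire proof of the upper bound, and Section 2.3 proves optimality. Section 2.4, which the main result does not use, verifies the statements of Bärmann et al. about their particular system. Section 3 records the consequence for robust constraints.

## 2 Approximation of the Second-Order Cone

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb B^n$ is its unit ball.

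**Definition 2.1.** *Let $\mathbb L^n:=\{(r,x)\in\mathbb R\times\mathbb R^n \mid \|x\|\le r\}$. A polyhedron $\mathcal L$ is an* inner $\epsilon$-approximation *of $\mathbb L^n$ if*

$$\{(r,x)\mid (1+\epsilon)\|x\|\le r\}\subseteq\mathcal L\subseteq\mathbb L^n .$$

*An* extended formulation *of $\mathcal L$ is a system of linear equations and inequalities whose solution set projects onto $\mathcal L$.*

### 2.1 Inner Approximation in Dimension Three

We define polyhedral cones $Q_0,Q_1,\ldots\subseteq\mathbb R^3$ by $Q_0:=\{(b,u,v)\mid |b|\le u\le v\}$ and

$$Q_k:=\{(b,u,v)\mid \exists\,(b',u,v')\in Q_{k-1}:\ \ b'\ge 2|b|-u,\ \ v'=4v-2b'-u\}.$$

Written out, $Q_k$ takes $2k$ auxiliary variables, $k$ equations and $2k+3$ linear inequalities. The equation for $v'$ is chosen so that

$$uv'-b'^2=4uv-(b'+u)^2. \tag{1}$$

**Lemma 2.2.** *Let $k\ge0$.*

1. *Every $(b,u,v)\in Q_k$ satisfies $uv-b^2\ge0$.*
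2. *If $u>0$, $|b|\le u$ and $uv-b^2\ge4^{-k}u^2$, then $(b,u,v)\in Q_k$.*

*Proof.* Both claims are immediate for $k=0$, and we use induction on $k$.

For the first claim, (1) and $b'+u\ge2|b|$ give $4(uv-b^2)\ge uv'-b'^2\ge0$.

For the second, choose $b'=2|b|-u$. Then $|b'|\le u$, and (1) gives $uv'-b'^2=4(uv-b^2)\ge4^{-(k-1)}u^2$. Hence $(b',u,v')\in Q_{k-1}$. □

### 2.2 Inner Approximation in Dimension $n$

Consider the binary tree on the nodes $1,\dots,2n-1$ in which each node $i<n$ has the children $2i$ and $2i+1$. Its leaves are $n,\dots,2n-1$. We attach a variable $y_i$ to every node and impose

$$\begin{array}{ll}
0\le y_1\le r, &\\[2pt]
|x_j|\le y_{n+j-1} & (\forall j=1,\dots,n),\\[2pt]
(y_{2i+1},\ y_i+y_{2i},\ y_i-y_{2i})\in Q_{k_i} & (\forall i=1,\dots,n-1),
\end{array}
\qquad k_i:=\Big\lceil\log_4\frac{8n}{\epsilon i}\Big\rceil. \tag{2}$$

The triple $(b,u,v)$ in the last line satisfies $uv-b^2=y_i^2-y_{2i}^2-y_{2i+1}^2$.

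**Theorem 2.3.** *Let $n\ge2$ and $0<\epsilon\le\frac12$. Then (2) is an extended formulation of an inner $\epsilon$-approximation of $\mathbb L^n$. Its numbers of variables, equations and inequalities are each at most*

$$(n-1)\log_2\tfrac1\epsilon+12n,$$

*and its coefficients are integers of absolute value at most 5.*

*Proof.* Suppose that (2) holds. By Lemma 2.2, we have $y_{2i}^2+y_{2i+1}^2\le y_i^2$ for all $i<n$. When we add these inequalities, the terms $y_2^2,\dots,y_{n-1}^2$ cancel. Thus

$$\|x\|^2\le y_n^2+\dots+y_{2n-1}^2\le y_1^2,$$

and $\|x\|\le y_1\le r$.

Conversely, suppose that $(1+\epsilon)\|x\|\le r$. Let $q_i$ be the sum of the $x_j^2$ over all leaves $n+j-1$ in the subtree rooted at $i$. Then $q_1=\|x\|^2$, and $q_i=q_{2i}+q_{2i+1}$ for $i<n$. Put

$$y_i:=\sqrt{w_iq_i},\qquad\text{where } w_i:=1+\epsilon\Big(2-\frac in\Big).$$

Since $1\le w_i\le1+2\epsilon\le(1+\epsilon)^2$, the first two lines of (2) hold. For $i<n$, the weights decrease with the index, so the triple in the third line satisfies

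$$uv-b^2=w_iq_i-w_{2i}q_{2i}-w_{2i+1}q_{2i+1}\ \ge\ (w_i-w_{2i})\,q_i=\frac{\epsilon i}{n}\,q_i .$$

In particular, $y_{2i}$ and $y_{2i+1}$ are at most $y_i$. It follows that $0\le b\le u\le2y_i$ and $u^2\le4w_iq_i\le8q_i$. Therefore

$$uv-b^2\ge\frac{\epsilon i}{8n}\,u^2\ge4^{-k_i}u^2 .$$

If $u>0$, the triple lies in $Q_{k_i}$ by Lemma 2.2. If $u=0$, it is the origin, which lies in $Q_{k_i}$ as well.

It remains to count. With $K:=\sum_{i<n}k_i$, the system has $2K+3n$ variables, $K$ equations and $2K+5n-1$ inequalities. Using $\prod_{i<n}\frac ni=\frac{n^n}{n!}\le e^n$, we obtain

$$2K\le\sum_{i=1}^{n-1}\log_2\frac{32n}{\epsilon i}\le(n-1)\log_2\frac{32}{\epsilon}+n\log_2e\le(n-1)\log_2\frac1\epsilon+7n .$$

All coefficients are integers, and the one of largest absolute value occurs in $v'=3y_i-5y_{2i}-2b'$, the first equation of each cone. □

**Remark 2.4.** Replacing $r$ by $(1+\epsilon)r$ in (2) gives an outer $\epsilon$-approximation. Hence the upper bound of Ben-Tal and Nemirovski [2001] follows too.

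### 2.3 Optimality

The lower bound is due to Ben-Tal and Nemirovski [2001]. We give a version with explicit constants. It combines two standard ideas: counting the faces of an extension (cf. Goemans [2015]) and covering the sphere (cf. Ball [1997]).

**Theorem 2.5.** *Let $n\ge2$ and $0<\epsilon\le\frac12$. If an inner $\epsilon$-approximation $\mathcal L$ of $\mathbb L^n$ has an extended formulation with $m$ inequalities and any number of variables and equations, then*

$$m\ge\frac{n-1}{2}\,\max\Big\{\log_2\frac1{2\epsilon},\ \frac12\log_2\frac1\epsilon\Big\}.$$

*Proof.* Let $c:=1/(1+\epsilon)$ and $P:=\{x\mid(1,x)\in\mathcal L\}$. Then $P$ is a polytope with $c\,\mathbb B^n\subseteq P\subseteq\mathbb B^n$. Fix $r=1$ in the formulation. The preimages of the vertices of $P$ are distinct nonempty faces of the resulting polyhedron. A nonempty face is determined by the inequalities that are tight on it, so $P$ has at most $2^m$ vertices.

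For each unit vector $z$ we have $cz\in P$, so some vertex $p$ satisfies $z^Tp\ge c$. Then

$$\|z-cp\|^2\le1-2c^2+c^2=1-c^2 .$$

Thus $2^m$ balls of radius $\sqrt{1-c^2}$ cover the unit sphere. After deleting the last coordinate, they cover $\mathbb B^{n-1}$, and comparing volumes gives $2^m(1-c^2)^{(n-1)/2}\ge1$. The claim follows from

$$1-c^2=\frac{\epsilon(2+\epsilon)}{(1+\epsilon)^2}\le\frac{2\epsilon}{1+\epsilon}\le\min\{2\epsilon,\sqrt\epsilon\}.\qquad\square$$

Theorems 2.3 and 2.5 together give the main result.

**Corollary 2.6.** *For $n\ge2$ and $0<\epsilon\le\frac12$, the smallest total number of variables and constraints in an extended formulation of an inner $\epsilon$-approximation of $\mathbb L^n$ is $\Theta(n\log\frac1\epsilon)$, with absolute constants. System (2) attains this order.*

### 2.4 The Formulation with Regular Polygons

For completeness, we verify the particular system of Bärmann et al. [2016]. The three statements below cover their Theorem 2.9 with Corollary 2.10, their Theorem 2.11 and their Corollary 2.13. The first proof is the known reflection argument (cf. Kaibel and Pashkovich [2011]) in complex notation. The second reuses the weights idea of Theorem 2.3.

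Write $\gamma_i:=\cos(\pi/2^i)$ and $\sigma_i:=\sin(\pi/2^i)$.

**Theorem 2.7.** *For $k\ge2$, the projection onto $(r,p_0,d_0)$ of the system*

$$p_{i-1}=\gamma_ip_i+\sigma_id_i,\quad |d_{i-1}|\le\sigma_ip_i-\gamma_id_i\quad(1\le i<k),\qquad p_{k-1}=\gamma_kr,\quad|d_{k-1}|\le\sigma_kr$$

*is the cone over a regular $2^k$-gon inscribed in $\mathbb B^2$. It is an inner $(\gamma_k^{-1}-1)$-approximation of $\mathbb L^2$.*

*Proof.* The system forces $r\ge0$, and $r=0$ forces all variables to vanish. By homogeneity, we may assume $r=1$. Let $z_i:=p_i+\mathrm i d_i$ and

$$V_i:=\{e^{\mathrm ij\pi/2^k}\mid j\text{ odd},\ |j|<2^{k-i}\}.$$

The last two constraints say that $z_{k-1}\in\operatorname{conv}V_{k-1}$. Assume that $z_i$ ranges over $\operatorname{conv}V_i$. The reflection $z\mapsto e^{\mathrm i\pi/2^i}\bar z$ maps $V_i$ onto the upper half of $V_{i-1}$. The constraints with index $i$ say that $z_{i-1}$ lies on the segment between the image of $z_i$ and its complex conjugate.

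Hence the range of $z_{i-1}$ contains $V_{i-1}$ and lies in $\operatorname{conv}V_{i-1}$. Being the projection of a polyhedron, it is convex, and so it equals $\operatorname{conv}V_{i-1}$. Finally, $\operatorname{conv}V_0$ is a regular $2^k$-gon with circumradius 1 and inradius $\gamma_k$. □

The tower for $n\ge2$ starts from $x_1,\dots,x_n$. Each stage groups the current variables in pairs and replaces each pair $(a,b)$ by a new variable $y$, passing on an unpaired variable unchanged. After $t=\lceil\log_2n\rceil$ stages one variable remains, and it is identified with $r$.

**Theorem 2.8.** *In each stage $l$, require every triple $(y,a,b)$ to lie in an inner $\epsilon_l$-approximation of $\mathbb L^2$, where $\epsilon_l\ge0$. The projection onto $(r,x)$ is then an inner $\epsilon$-approximation of $\mathbb L^n$ with $1+\epsilon=\prod_{l=1}^t(1+\epsilon_l)$.*

*Proof.* Feasibility gives $r\ge0$, and adding all inequalities $a^2+b^2\le y^2$ gives $\|x\|\le r$.

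Conversely, let $W_l:=\prod_{h\le l}(1+\epsilon_h)$ and suppose that $W_t\|x\|\le r$. Give each variable created in stage $l$ the value $y=W_l\sqrt q$, where $q$ is the sum of the $x_j^2$ below it. Its pair satisfies $\|(a,b)\|\le W_{l-1}\sqrt q$, so $(1+\epsilon_l)\|(a,b)\|\le y$. This remains true when the last variable is raised from $W_t\|x\|$ to $r$. □

**Corollary 2.9.** *Let $n\ge2$ and $0<\epsilon\le\frac12$. In stage $l$, use the system of Theorem 2.7 with $k$ equal to*

$$\kappa_l:=\Big\lceil\frac{l+1}2\Big\rceil-\Big\lfloor\log_4\Big(\frac{16}{9\pi^2}\ln(1+\epsilon)\Big)\Big\rfloor .$$

*This gives an inner $\epsilon$-approximation of $\mathbb L^n$ with $\mathcal O(n\log\frac1\epsilon)$ variables and constraints, which is the optimal order.*

*Proof.* We have $\kappa_l\ge2$, and $-\ln\cos\theta\le\theta^2$ holds on $[0,\frac\pi4]$. Hence

$$\sum_l\ln(1+\epsilon_l)\le\sum_l\pi^24^{-\kappa_l}\le\frac{16}9\ln(1+\epsilon)\sum_{l\ge1}4^{-\lceil(l+1)/2\rceil}=\frac{20}{27}\ln(1+\epsilon),$$

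and Theorem 2.8 gives the accuracy. Stage $l$ has at most $n2^{1-l}$ pairs, each with a system of size $\mathcal O(l+\log\frac1\epsilon)$. Summing over $l$ gives the size, and Theorem 2.5 gives optimality. □

## 3 Approximation of the Robust Counterpart

Let the coefficient vector of a constraint $a^Tx\le\beta$ range over the ellipsoid $\{\hat a+Bz\mid z\in\mathbb B^n\}$. By the Cauchy–Schwarz inequality, $x$ is robust feasible exactly if $\hat a^Tx+\|B^Tx\|\le\beta$. Definition 2.1 and Theorem 2.3 therefore give the following form of Theorem 3.5 of Bärmann et al. [2016].

**Corollary 3.1.** *Let $n\ge2$ and $0<\epsilon\le\frac12$. Impose $\hat a^Tx+r\le\beta$ together with system (2) for the pair $(r,B^Tx)$. In every solution of this linear system, $x$ is robust feasible. Conversely, every $x$ with $\hat a^Tx+(1+\epsilon)\|B^Tx\|\le\beta$ extends to a solution.*

## 4 Conclusions and Future Work

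The optimal-order approximation of the second-order cone follows from identity (1) and a linear weight on a binary tree. Two questions remain. First, the leading constants in Theorems 2.3 and 2.5 differ by a factor of 2, and we do not know whether either is sharp. Second, we have not tested (2) computationally. Its coefficients are small, but each step magnifies errors in $v$ by a factor of 4, so its numerical behaviour needs a separate study.
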